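# Clustering of Cryo-EM Viewing Directions under the Spectral Norm Constraint

Claude

*Autonomous unpublished manuscript*

**Abstract.** When most common-lines between cryo-EM images are misidentified, orientations estimated by least unsquared deviations (LUD) can collapse into two antipodal clusters. Wang, Singer and Wen [1] counteract this by bounding the spectral norm of the Gram matrix of the $K$ orientations by $\alpha K$. In this paper we ask what this constraint does to the global minimizer. We treat the LUD problem and the relaxation targeted by iteratively reweighted least squares, under the standard random model with detection rate $p$. The constraint does not remove the clustering. As $p\to0$, the viewing directions gather at the vertices of a regular octahedron, except that for $\alpha>0.784\ldots$ the minimizer of the relaxation splits into two orthogonal planes of $\mathbb R^4$. The constraint does postpone the failure. For each $\alpha$ there is a critical detection rate, above which recovery is exact and below which the error jumps to a constant. This rate exceeds 12.2% without the constraint, and lies between 0.7% and 7% when $\alpha$ is close to $2/3$.

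**AMS subject classifications.** 92E10, 90C22, 90C26, 60D05, 52A40

## 1. Introduction

Single particle cryo-electron microscopy (cryo-EM) produces noisy projection images of a molecule at unknown orientations. In Fourier space each image is a central slice of the same volume, so any two images agree along a line. These common-lines determine the orientations up to a global rotation and handedness [2]. At realistic noise levels, however, most detected common-lines are wrong. Singer and Shkolnisky [3] therefore estimated all orientations at once by relaxations of least squares (LS), and analyzed a model in which the wrong lines are uniformly random.

Wang, Singer and Wen [1] replaced the squared residuals by unsquared ones. They observed that at low detection rates their iteratively reweighted least squares (IRLS) procedure drives the viewing directions into two antipodal clusters. As a remedy they imposed $\|G\|_2\le\alpha K$ on the Gram matrix $G$. Later work attacks the LUD problem directly over rotations [5, 6], and Zhang et al. [6] carry the constraint over to that setting. The evidence for the constraint is experimental, and the convergence theorems in [1, 6] concern stationary points. Exact recovery by unsquared deviations is known for synchronization of rotations [7, 8] and for camera locations [9]. We know of no earlier description of the global minimizers of the nonconvex common-lines problems in the presence of outliers, nor of a proof that the constraint improves recovery.

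In this paper we ask where the viewing directions go once they are forbidden to collapse, and whether forbidding the collapse lowers the detection rate needed for recovery. Random outliers make the slices attract each other, since the mean distance between two great circles is smallest when they coincide. We find the minimizers of this mean distance under the constraint, in every rank. They consist either of three perpendicular planes in $\mathbb R^3$ or of two orthogonal planes in $\mathbb R^4$ (Theorem 4.3). We then prove that the competition between inliers and outliers produces a sharp, discontinuous threshold for exact recovery (Theorem 6.2). Finally, we show that the constraint lowers this threshold but cannot bring it to zero (Theorem 7.2). For example, when 10% of the lines are correct and $K$ is large, the unconstrained global minimizer is far from the truth, while the minimizer with $\alpha$ close to $2/3$ is exact.

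Several ingredients come from earlier work. That the uniform measure maximizes the mean distance on a sphere is due to Björck [10]. Bounding an energy by a polynomial majorant under moment constraints is the linear programming method for designs. The three-dimensional case of our Proposition 4.2 is a version of the chord argument in [11, Theorem 5.1]; see [12] for other extremal properties of orthonormal bases among isotropic measures. Unrestricted rank requires an additional inequality, Lemma 4.1. The linearization of the outlier terms in Lemma 6.1 follows [7].

Section 2 fixes the model, and Section 3 computes the cost for large $K$. Section 4 classifies the clustered minimizers. Section 5 bounds the cost of violating the correct common-lines. The threshold is established in Section 6 and estimated in Section 7. Section 8 discusses the scope of the results.

## 2. The LUD problem and the common-lines model

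For $R\in\mathbf{SO}(3)$, let $T=T(R)$ be the $3\times2$ matrix of its first two columns. The third column $n=n(R)$ is the viewing direction. For two rotations, let $e$ be a unit vector orthogonal to both viewing directions. The true common-line pair is
$$c(R,R')=T(R)^Te,\qquad c(R',R)=T(R')^Te.$$
The sign of $e$ plays no role.

We use the model of [3]. The rotations $R_1,\dots,R_K$ are independent and Haar distributed, and $T_i=T(R_i)$. Independently for each $i<j$, the detected pair $(c_{ij},c_{ji})$ is the true pair with probability $p$ (an inlier). With probability $q=1-p$ it consists of two independent uniform unit vectors of $\mathbb R^2$ (an outlier).

The *relaxed problem*, introduced in [1, Section 7] as the target of IRLS, is
$$\min\ F(G)=\frac1{K^2}\sum_{i\ne j}\sqrt{2-2c_{ij}^TG_{ij}c_{ji}}\quad\text{s.t.}\quad G\succeq0,\ \ G_{ii}=I_2,\ \ \|G\|_2\le\alpha K.\tag{2.1}$$
Here $\|\cdot\|_2$ is the spectral norm, while $\|\cdot\|$ denotes the Euclidean or Frobenius norm. The *unrelaxed problem* is (2.1) with $\operatorname{rank}G\le3$. It is the LUD problem over rotations with the spectral norm constraint added.

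Every feasible $G$ factors as $G_{ij}=U_i^TU_j$, where each $U_i$ is a *frame*, that is, a $d\times2$ matrix with orthonormal columns. We take $d\ge3$, with $d=3$ in the unrelaxed problem. Then
$$F=\frac1{K^2}\sum_{i\ne j}\|U_ic_{ij}-U_jc_{ji}\|=F_{\rm in}(U)+F_{\rm out}(U),\qquad \frac{\|G\|_2}K=\Big\|\frac1K\sum_iU_iU_i^T\Big\|_2,$$
where the sum is split into inliers and outliers. The functions $F_{\rm in}$ and $F_{\rm out}$ make sense for arbitrary $d\times2$ matrices.

We fix $p$ and $\alpha\in(2/3,1]$ and put $\beta=1-\alpha$. The choice $\alpha=1$ means no constraint. The true Gram matrix $G^*_{ij}=T_i^TT_j$ is feasible with high probability (w.h.p.), meaning with probability tending to one as $K\to\infty$, because $\mathbb E\,TT^T=\frac23I_3$. The letter $C$ denotes absolute constants, and $\operatorname{avg}$ denotes the average over $i$. An *isometry* is a $d\times3$ matrix $O$ with $O^TO=I_3$.

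## 3. The cost function for a large number of images

A *field* is a bounded measurable map $U:\mathbf{SO}(3)\to\mathbb R^{d\times2}$. It is a *frame field* if its values are frames. For independent Haar rotations $R,R'$ and independent uniform unit vectors $\xi,\xi'\in\mathbb R^2$, define
$$\mathcal I(U)=\mathbb E\|U(R)c(R,R')-U(R')c(R',R)\|,\qquad \mathcal O(U)=\mathbb E\|U(R)\xi-U(R')\xi'\|.$$

By [13, Theorem 2], w.h.p. $\mathbf{SO}(3)$ can be partitioned into cells $\Omega_1,\dots,\Omega_K$ of measure $1/K$ such that
$$\|R-R_i\|\le\eta:=C(\log K/K)^{1/3}\qquad\text{for all }R\in\Omega_i.$$
Given matrices $U_1,\dots,U_K$, let $\tilde U$ be the field equal to $U_i$ on $\Omega_i$.

**Lemma 3.1.** *W.h.p., for all $d$ and all $U_1,\dots,U_K\in\mathbb R^{d\times2}$,*
$$|F_{\rm in}(U)-p\,\mathcal I(\tilde U)|+|F_{\rm out}(U)-q\,\mathcal O(\tilde U)|\le C\sqrt\eta\,\operatorname{avg}\|U_i\|.$$

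*Proof.* For a standard Gaussian vector $g$ we have $\|x\|=\sqrt{\pi/2}\,\mathbb E|g^Tx|$ and $\mathbb E\|g^TU_i\|\le\|U_i\|$. It therefore suffices to treat $d=1$. By homogeneity we assume $\operatorname{avg}\|U_i\|\le1$.

Condition on the rotations. Each of $F_{\rm in}$ and $F_{\rm out}$ has the form $2K^{-2}\sum_{i<j}|\ell_{ij}(U)|$. The independent random linear forms $\ell_{ij}$ equal either $0$ or $U_ic_{ij}-U_jc_{ji}$. By symmetrization and contraction [14, Lemma 6.3 and Theorem 4.12], the expected supremum of the deviation from the mean is at most
$$\frac8{K^2}\,\mathbb E\sup_U\Big|\sum_{i<j}\varepsilon_{ij}\ell_{ij}(U)\Big|,$$
where the $\varepsilon_{ij}$ are independent signs. The coefficient of each $U_i$ is a signed sum of at most $K$ unit vectors. By Hoeffding's inequality, the largest coefficient has expected norm at most $C\sqrt{K\log K}$. The displayed quantity is thus at most $C\sqrt{\log K/K}$, and by Markov's inequality the deviation is at most $\sqrt\eta$ w.h.p.

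The conditional mean of $F_{\rm out}$ is $q\,\mathcal O(\tilde U)$ up to the diagonal terms, which contribute $O(1/K)$. For $F_{\rm in}$, take $R\in\Omega_i$ and $R'\in\Omega_j$ with $\|n\times n'\|\ge\sqrt\eta$. Then $i\ne j$, and the true pairs at $(R,R')$ and $(R_i,R_j)$ agree within $C\sqrt\eta$, up to a common sign. For each $R$, the excluded $R'$ have measure at most $\eta$. Hence the conditional mean of $F_{\rm in}$ is $p\,\mathcal I(\tilde U)+O(\sqrt\eta)$. ∎

## 4. Clustering under the spectral norm constraint

### 4.1. The energy of the outliers

We identify a plane with its orthogonal projection. For two planes $P,Q$, let $u\ge v$ be the squared cosines of their principal angles, so that $u+v=\operatorname{tr}PQ$. Let $x,y$ be independent uniform unit vectors in $P$ and $Q$, and put $m_k=4^{-k}\binom{2k}k$. The odd moments of $\langle x,y\rangle$ vanish, and for a uniform angle $\omega$,
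$$\mathbb E\langle x,y\rangle^{2k}=m_k\,\mathbb E(u\cos^2\omega+v\sin^2\omega)^k=m_k\sum_{i+j=k}m_im_ju^iv^j.$$
Since $\sqrt{1-t}=1-\sum_{k\ge1}m_kt^k/(2k-1)$, we obtain $\mathbb E\|x-y\|=\sqrt2-\psi(u,v)$, where
$$\psi(u,v)=\sum_{k\ge1}\frac{w_k}{m_k}\,\mathbb E\langle x,y\rangle^{2k}=\sum_{i+j\ge1}w_{i+j}m_im_ju^iv^j,\qquad w_k=\frac{\sqrt2\,m_km_{2k}}{4k-1}.\tag{4.1}$$
The mean chord of a circle is $4/\pi$, so $\psi(1,1)=\sqrt2-4/\pi$. Define
$$a=\psi(1,0)=0.0592\ldots,\qquad b=\psi(1,1)-2a=0.0224\ldots,\qquad \alpha_*=\frac{a+b}{a+2b}=0.784\ldots$$
The numerical values are verified in Appendix A.

For a probability measure $\mu$ on planes and independent $P,Q\sim\mu$, set
$$\Psi(\mu)=\mathbb E\,\psi(u,v),\qquad \Gamma=\mathbb E\,P.$$
Let $\lambda_1\ge\lambda_2\ge\cdots$ be the eigenvalues of $\Gamma$. They sum to $2$, and $\mathbb E(u+v)=\sum\lambda_k^2$.

For a frame field $U$ we take $\mu$ to be the law of $UU^T$ and write $\Psi(U)$. Then $\mathcal O(U)=\sqrt2-\Psi(U)$, so the outliers favor large $\Psi$. The spectral norm constraint reads $\lambda_1\le\alpha$. The mean chord of a sphere is $4/3$, so the true field $T$ has energy $\Psi^*=\sqrt2-4/3$.

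### 4.2. The extremal configurations

Let $P_{kl}$ be the coordinate plane spanned by $e_k$ and $e_l$. Two measures satisfying the constraint are
$$\mu_{\rm oct}=(2\alpha-1)\delta_{P_{12}}+\beta\,\delta_{P_{13}}+\beta\,\delta_{P_{23}},\qquad \mu_{\rm split}=\alpha\,\delta_{P_{12}}+\beta\,\delta_{P_{34}}.$$
The viewing directions of $\mu_{\rm oct}$ are vertices of a regular octahedron. The two spectra are $(\alpha,\alpha,2\beta)$ and $(\alpha,\alpha,\beta,\beta)$, and the energies are
$$\Psi_{\rm oct}=(a+b)(2\alpha^2+4\beta^2)-b,\qquad \Psi_{\rm split}=(2a+b)(\alpha^2+\beta^2).$$
Consequently
$$\Psi_{\rm oct}-\Psi_{\rm split}=2(a+2b)\,\beta\,(\alpha_*-\alpha).\tag{4.2}$$
The energy $\Psi_{\rm oct}$ is smallest at $\alpha=2/3$, where it still exceeds $\Psi^*$ by
$$\Delta=\tfrac13(4a+b)-\Psi^*\in(0.0056,\,0.0057).\tag{4.3}$$

The next lemma limits what a measure can gain by leaving three dimensions.

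**Lemma 4.1.** *Every $\mu$ satisfies $\mathbb E(1-u)(1-v)\le2\sum_{k\ge4}\lambda_k(1-\lambda_k)$.*

*Proof.* We may assume $d\ge4$. The four largest eigenvalues of $(P-Q)^2$ are $1-v,\,1-v,\,1-u,\,1-u$. Let $\Pi$ project onto the orthogonal complement of three leading eigenvectors of $\Gamma$. By the Courant–Fischer theorem,
$$(1-u)(1-v)\le1-u\le\|\Pi(P-Q)^2\Pi\|_2\le\operatorname{tr}\,\Pi(P-Q)^2.$$
Now take expectations, using $\mathbb E(P-Q)^2=2\Gamma-2\Gamma^2$. ∎

Let $\operatorname{dist}(\mu,\mu')$ be the infimum of $\mathbb E\|P-AP'A^T\|$ over couplings of $\mu,\mu'$ and orthogonal matrices $A$. Zero coordinates are appended when the dimensions differ.

**Proposition 4.2.** *Let $2/3\le\alpha\le1$, and consider measures with $\lambda_1\le\alpha$.*

*(a) Over planes in $\mathbb R^3$, the maximum of $\Psi$ is $\Psi_{\rm oct}$. Every maximizing sequence converges to $\mu_{\rm oct}$ in $\operatorname{dist}$.*

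*(b) Over planes in all dimensions, the maximum is $\max(\Psi_{\rm oct},\Psi_{\rm split})$. Every maximizing sequence converges to $\mu_{\rm oct}$ if $\alpha<\alpha_*$, and to $\mu_{\rm split}$ if $\alpha>\alpha_*$.*

*Proof.* Lowering every positive exponent in (4.1) to $1$ gives
$$\psi(u,v)\le a(u+v)+b\,uv,\tag{4.4}$$
with equality only if $u,v\in\{0,1\}$. We also use the following fact. If a nonincreasing sequence $x$ is majorized by a nonincreasing sequence $y$, then
$$\|x\|^2\le\|y\|^2-\|y-x\|^2,\tag{4.5}$$
because $\sum x_k(y_k-x_k)\ge0$ by summation by parts. Put $\delta=\sum_{k\ge4}\lambda_k$.

Suppose $\delta\ge\beta$. Then $\lambda$ is majorized by $y=(\alpha,\alpha,\beta,\beta,0,\dots)$. From $uv\le(u+v)/2$ we get
$$\Psi\le(a+b/2)\|\lambda\|^2\le\Psi_{\rm split}-(a+b/2)\|y-\lambda\|^2.\tag{4.6}$$

Suppose $\delta\le\beta$. Write $uv=u+v-1+(1-u)(1-v)$ in (4.4) and apply Lemma 4.1:
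$$\Psi\le(a+b)\sum_{k\le3}\lambda_k^2+(a-b)\sum_{k\ge4}\lambda_k^2+2b\delta-b.$$
Let $y=(\alpha,\alpha,2\beta-\delta,\delta,0,\dots)$. Apply (4.5) separately to the first three entries and to the remaining ones. Since $a>b>0$,
$$\Psi\le g(\delta)-(a-b)\|y-\lambda\|^2,\tag{4.7}$$
where
$$g(\delta)=(a+b)\big(2\alpha^2+(2\beta-\delta)^2\big)+(a-b)\delta^2+2b\delta-b.$$
The function $g$ is strictly convex, with $g(0)=\Psi_{\rm oct}$ and $g(\beta)=\Psi_{\rm split}$. In $\mathbb R^3$ we have $\delta=0$. This proves both maximum values.

Now take a maximizing sequence. By (4.2), (4.6) and (4.7), its spectra converge in $\ell^2$ to the spectrum of the claimed limit. All traces equal $2$, so $\sum_{k\ge5}\lambda_k\to0$. After rotation, the measures are therefore at vanishing distance from measures on planes of $\mathbb R^4$ (in case (a) they already lie in $\mathbb R^3$). By compactness, every subsequence has a further subsequence converging to a maximizer $\mu$ with the claimed spectrum.

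For this $\mu$, equality holds in (4.4) almost surely, and by continuity for all pairs in the support. The projections in the support thus commute, so they are coordinate planes in a common orthonormal basis. View $\mu$ as a graph in which the edge $kl$ has weight $\mu(\{P_{kl}\})$. Its weighted degrees are the eigenvalues of $\Gamma$.

The degrees $(\alpha,\alpha,2\beta)$ force $\mu=\mu_{\rm oct}$. For the degrees $(\alpha,\alpha,\beta,\beta)$, equality in (4.6) requires $uv=(u+v)/2$. Hence no two edges share exactly one vertex, and $\mu=\mu_{\rm split}$. ∎

**Theorem 4.3.** *Fix $\alpha\in(2/3,1]$ and $\varepsilon>0$. There is $p_0>0$ such that for each $p<p_0$, w.h.p. the empirical distribution of the planes $U_iU_i^T$ of every global minimizer is within distance $\varepsilon$ of*

*(a) $\mu_{\rm oct}$, for the unrelaxed problem;*

*(b) $\mu_{\rm oct}$, for the relaxed problem with $\alpha<\alpha_*$;*

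*(c) $\mu_{\rm split}$, for the relaxed problem with $\alpha>\alpha_*$.*

*Proof.* Let $\Psi_{\max}$ be the relevant maximum in Proposition 4.2. Take the extremal measure, assign $\lceil\beta K\rceil$ images to each of its planes other than $P_{12}$, and assign the rest to $P_{12}$. This configuration is feasible for large $K$ and has energy $\Psi_{\max}-o(1)$.

By Lemma 3.1, $F=p\,\mathcal I+q(\sqrt2-\Psi)+o(1)$ uniformly over frames, where $0\le\mathcal I\le2$. Every minimizer therefore satisfies
$$\Psi\ge\Psi_{\max}-2p/q-o(1).\tag{4.8}$$
Proposition 4.2 completes the proof. ∎

At $\alpha=1$ both limits are a single plane, whose two normals match the antipodal clusters reported in [1]. For $\alpha=0.67$, the limit is an octahedron with nearly equal mass on its three axes. For $\alpha=0.85$, the value used for the real dataset in [1], the relaxed minimizer has leading eigenvalues close to $(0.85,0.85,0.15,0.15)K$. In that case the constraint keeps the solution far from every matrix of rank three.

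## 5. Rigidity of the correct common-lines

The common-lines operator on $L^2(\mathbf{SO}(3),\mathbb R^2)$ is
$$(\mathcal Sf)(R)=\mathbb E_{R'}\,c(R,R')\,c(R',R)^Tf(R').$$
We use its spectral decomposition [4, 3]. The nonzero eigenvalues are
$$\sigma_\ell=\frac{(-1)^{\ell+1}}{\ell(\ell+1)},\qquad \ell\ge1,$$
with multiplicities $2\ell+1$. The eigenspace of $\sigma_1=1/2$ consists of the functions $T(R)^Tz$ with $z\in\mathbb R^3$. Operators act on fields row by row.

**Lemma 5.1.** *For a field $U$, let $Z=\frac32\mathbb E\,UT^T$ and $U^\perp=U-ZT$. Then*
$$\mathbb E\|U^\perp\|\le3.3\,\mathcal I(U).$$
*If $U$ is a frame field, then also $\mathbb E\|U^\perp\|^2\le\frac{12}5\mathcal I(U)$.*

*Proof.* The field $ZT$ is the projection of $U$ onto the top eigenspace. Write $c=c(R,R')$ and $r=U(R)c-U(R')c(R',R)$. Since $\mathbb E_{R'}cc^T=\frac12I_2$,
$$B:=(\tfrac12-\mathcal S)U=\mathbb E_{R'}\,rc^T,\qquad \mathbb E\|B\|\le\mathcal I(U).$$
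Let $\Pi_\ell$ be the eigenprojections of $\mathcal S$. Then $U^\perp=2B+\mathcal KB$, where
$$\mathcal K=\sum_{\ell\ge2}\kappa_\ell\Pi_\ell,\qquad \kappa_\ell=\frac1{1/2-\sigma_\ell}-2=\frac{4(-1)^{\ell+1}}{\ell(\ell+1)+2(-1)^\ell}.$$
By symmetry under global and in-plane rotations, the kernel of $\Pi_\ell$ equals $\frac{2\ell+1}2I_2$ on the diagonal. Hence the kernel $k$ of $\mathcal K$ satisfies, for every $R$ and every unit vector $c$,
$$\mathbb E_{R''}\|k(R'',R)c\|^2=\tfrac12\sum_{\ell\ge2}(2\ell+1)\kappa_\ell^2<\tfrac12(2.893+0.478)<1.3^2.$$
Here $2.893$ bounds the terms with $\ell\le5$. For $\ell\ge6$ we used $|\kappa_\ell|\le\frac{56}{54}\cdot4|\sigma_\ell|$ and $\sum_{\ell\ge6}(2\ell+1)\sigma_\ell^2=1/36$.

Since $(\mathcal KB)(R'')=\mathbb E_{R,R'}\,r\,(k(R'',R)c)^T$, it follows that $\mathbb E\|\mathcal KB\|\le1.3\,\mathcal I(U)$. This proves the first bound.

For frames we have $\|r\|\le2$. The spectral gap is $\sigma_1-\sigma_3=5/12$, so
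$$2\mathcal I(U)\ge\mathbb E\|r\|^2=2\langle U,(\tfrac12-\mathcal S)U\rangle\ge\tfrac56\,\mathbb E\|U^\perp\|^2.\qquad∎$$

**Lemma 5.2.** *(a) For every frame field $U$ there is an isometry $O$ with $\mathbb E\|U-OT\|\le C\,\mathcal I(U)$.*

*(b) Let $p>0$. W.h.p., for all frames $U_1,\dots,U_K$ there is an isometry $O$ with $\operatorname{avg}\|U_i-OT_i\|\le C\,F_{\rm in}(U)/p$.*

*Proof.* We first obtain the bounds with a general matrix $Z$ in place of $O$. For (a) this is Lemma 5.1.

For (b), choose $Z$ to minimize $h=\operatorname{avg}\|H_i\|$, where $H_i=U_i-ZT_i$. Note that $F_{\rm in}(H)=F_{\rm in}(U)$. The matrix $W=\frac32\mathbb E\,\tilde HT^T$ has $\|W\|\le\frac32h$. By Lemma 5.1 and the minimality of $h$,
$$3.3\,\mathcal I(\tilde H)\ge\mathbb E\|\tilde H-WT\|\ge\operatorname{avg}\|H_i-WT_i\|-\eta\|W\|\ge(1-\tfrac32\eta)h.$$
Lemma 3.1, applied to $H$, now gives $h\le4F_{\rm in}(U)/p$ for large $K$.

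It remains to replace $Z$ by an isometry. In either case let $h$ be the mean of $\|U-ZT\|$, so that $h\le C$. The Haar means of $\|ZT\|$ and $\|T^TMT\|$ are at least $\|Z\|/C$ and $\|M\|/C$, for all $Z$ and all symmetric $3\times3$ matrices $M$. By the law of large numbers and compactness, the same holds w.h.p. for the sample means.

Thus $\|Z\|\le C$, and $U^TU=I_2$ gives $\|T^T(Z^TZ-I_3)T\|\le C\|U-ZT\|$. Averaging yields $\|Z^TZ-I_3\|\le Ch$. A polar factor $O$ of $Z$ therefore satisfies $\|Z-O\|\le Ch$. ∎

Near the truth, the gain on the outliers is of smaller order than the loss on the inliers.

**Lemma 5.3.** *Every frame field satisfies $\Psi(U)-\Psi^*\le C\,\mathcal I(U)^{3/2}$.*

*Proof.* By (4.1), $\psi=\langle\phi(P),\phi(Q)\rangle$, where $\phi(P)=\bigoplus_k\sqrt{w_k/m_k}\;\mathbb E\,x^{\otimes2k}$. Since $\psi(u,v)\ge\psi(v,v)=\sum w_kv^k$ and $w_k=O(k^{-2})$,
$$\|\phi(P)-\phi(Q)\|^2\le2\sum_kw_k(1-v^k)\le2\sum_kw_k\big(k(1-v)\big)^{3/4}\le C(1-v)^{3/4}.$$
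Take $O$ from Lemma 5.2(a). Let $\bar\phi$ and $\phi^*$ be the means of $\phi$ over the planes of $U$ and of $OT$. For corresponding planes, $1-v\le\|U-OT\|^2$. Jensen's inequality then gives $\|\bar\phi-\phi^*\|\le C\,\mathcal I(U)^{3/4}$.

For a unit vector $x$ and $y$ uniform on the sphere of $\mathbb R^3$,
$$\mathbb E\langle x,Oy\rangle^{2k}=\frac{\|O^Tx\|^{2k}}{2k+1}\le\frac1{2k+1}.$$
Hence $\langle\bar\phi,\phi^*\rangle\le\|\phi^*\|^2=\Psi^*$, and so $\Psi(U)-\Psi^*\le\|\bar\phi-\phi^*\|^2$. ∎

## 6. The phase transition for exact recovery

Define
$$\Lambda(\alpha)=\sup_U\frac{\Psi(U)-\Psi^*}{\mathcal I(U)},\qquad p_c(\alpha)=\frac{\Lambda(\alpha)}{1+\Lambda(\alpha)}.\tag{6.1}$$
The supremum is over frame fields with $\lambda_1\le\alpha$ and $\mathcal I(U)>0$. We take $d=3$ for the unrelaxed problem and all $d$ for the relaxed one, so each problem has its own $p_c$. By (4.3) and Lemma 5.3, $0<p_c(\alpha)<1$.

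Lemma 3.1 gives, w.h.p. and uniformly over frames,
$$F(G)-F(G^*)=p\,\mathcal I(\tilde U)-q\big(\Psi(\tilde U)-\Psi^*\big)+o(1).\tag{6.2}$$
This formula cannot decide exact recovery because of its error term. The following lemma supplies the missing local statement.

**Lemma 6.1.** *For every $p>0$ there is $\varepsilon>0$ such that w.h.p. the following holds. If frames $U_i$ satisfy $\max_i\|U_i-O'T_i\|\le\varepsilon$ for some isometry $O'$, and $G\ne G^*$, then $F(G)>F(G^*)$.*

*Proof.* Take $O$ from Lemma 5.2(b), and put $H_i=U_i-OT_i$ and $h=\operatorname{avg}\|H_i\|>0$. Then $ph/C\le F_{\rm in}(U)\le2\varepsilon$. It follows that $\|O-O'\|\le C\varepsilon/p$, and so $\max_i\|H_i\|\le C\varepsilon/p$.

For an outlier, let $\nu_{ij}$ be the unit vector along $T_ic_{ij}-T_jc_{ji}$. For an inlier, set $\nu_{ij}=0$. Convexity of the norm gives
$$F_{\rm out}(U)-F_{\rm out}(T)\ge2\operatorname{avg}\langle OY_i,H_i\rangle,\qquad Y_i=\frac1K\sum_{j\ne i}\nu_{ij}c_{ij}^T.$$
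Given $R_i$, the terms of $Y_i$ are independent. For an outlier, $y=T_jc_{ji}$ is uniform on the sphere and independent of $c_{ij}$. Moreover, $\mathbb E_y\frac{x-y}{\|x-y\|}=\frac23x$ for a unit vector $x$. Hoeffding's inequality thus gives $Y_i=\frac q3T_i+o(1)$ uniformly in $i$.

Since $\|U_i\|=\|OT_i\|$, we have $2\langle OT_i,H_i\rangle=-\|H_i\|^2$. Altogether,
$$F(G)-F(G^*)\ge\big(p/C-C\varepsilon/p-o(1)\big)h,$$
which is positive for small $\varepsilon$. ∎

**Theorem 6.2.** *Fix $\alpha\in(2/3,1]$ and consider either the relaxed or the unrelaxed problem.*

*(a) If $p>p_c(\alpha)$, then w.h.p. $G^*$ is the unique global minimizer.*

*(b) If $p<p_c(\alpha)$, then w.h.p. every global minimizer satisfies $\|G-G^*\|\ge K/C$. The constant $C$ does not depend on $p$ or $\alpha$.*

*Proof.* (a) Let $U_1,\dots,U_K$ be a minimizer. By (6.1) and (6.2), $(p-q\Lambda)\,\mathcal I(\tilde U)\le o(1)$, and $p-q\Lambda>0$. Lemmas 3.1 and 5.2(b) give an isometry $O$ with $\operatorname{avg}\|U_i-OT_i\|=o(1)$.

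In particular, $\|G\|_2/K=2/3+o(1)$. Replacing any single $U_i$ by $OT_i$ therefore preserves feasibility and cannot decrease $F$. With
$$f_i(V)=\frac1K\sum_{j\ne i}\|Vc_{ij}-OT_jc_{ji}\|,$$
this yields $f_i(U_i)\le f_i(OT_i)+o(1)$ uniformly in $i$.

For a frame $V$, each summand equals $(2-2\langle Mc_{ij},T_jc_{ji}\rangle)^{1/2}$. Here $M=O^TV$ lies in the compact set of $3\times2$ matrices with $\|M\|_2\le1$. Given $R_i$, the summands are independent for fixed $M$, and they are equicontinuous in $M$. Hoeffding's inequality on a finite net shows that w.h.p., uniformly in $i$, $O$ and $V$,
$$f_i(V)=p\,\mathbb E\|(V-OT_i)\xi\|+q\,\mathbb E\sqrt{2-2\|M\xi\|\,t}+o(1),$$
where $t$ is uniform on $[-1,1]$ and independent of $\xi$.

The function $s\mapsto\mathbb E\sqrt{2-2st}$ is even and concave. The second expectation is therefore at least $4/3$, which is its value at $V=OT_i$. The first expectation is at least $\|V-OT_i\|/C$. Hence $\max_i\|U_i-OT_i\|=o(1)$, and Lemma 6.1 gives $G=G^*$.

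(b) Choose an admissible frame field $V$ with $p\,\mathcal I(V)<q(\Psi(V)-\Psi^*)$. By Lyapunov's convexity theorem, for each $\tau\in(0,1)$ there is a set of measure $\tau$ that carries exactly a fraction $\tau$ of both $\mathbb E\,VV^T$ and $\mathbb E\,TT^T$. Replace $V$ by $T$ on this set, appending zero rows if needed. This changes $\mathcal I$ and $\Psi$ by $O(\tau)$ and makes $\lambda_1<\alpha$. For small $\tau$ the strict inequality survives.

By the law of large numbers, the frames $V(R_i)$ are feasible w.h.p., and their cost converges in probability to $p\,\mathcal I(V)+q\,\mathcal O(V)$. This limit is strictly below that of $F(G^*)$. By (6.2), every minimizer satisfies
$$p\,\mathcal I(\tilde U)<q\big(\Psi(\tilde U)-\Psi^*\big).$$
For $p\ge0.001$, Lemma 5.3 now gives $\mathcal I(\tilde U)\ge1/C$. For $p<0.001$, (4.3) and (4.8) give $\Psi(\tilde U)-\Psi^*\ge0.003$, and Lemma 5.3 gives the same conclusion.

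Finally, the true pair satisfies $c(R,R')^TT(R)^TT(R')c(R',R)=1$. Expanding the squared residual therefore gives
$$\mathcal I(\tilde U)^2\le2\,\mathbb E\|T(R)^TT(R')-\tilde U(R)^T\tilde U(R')\|\le2\|G-G^*\|/K+o(1).\qquad∎$$

## 7. Numerical bounds on the critical detection rate

We now bound the ratio in (6.1) under the strongest constraint. Write
$$\psi(1,v)=a+b_1v+\chi(v),\qquad \chi(v)=\sum_{j\ge2}b_jv^j,\qquad b_j=m_j\sum_{i\ge0}w_{i+j}m_i.$$
Appendix A shows that
$$0.0535\le b_1\le a,\qquad \chi(1)\le0.0283,\qquad \Big|\frac{d}{d\vartheta}\chi(\cos^2\vartheta)\Big|\le0.0533\cos^2\vartheta.\tag{7.1}$$

**Lemma 7.1.** *A frame field of any dimension with $\lambda_1\le2/3$ satisfies $\Psi(U)-\Psi^*\le0.074\,\mathcal I(U)$.*

*Proof.* Proposition 4.2 gives $\Psi-\Psi^*\le\Delta<0.0057$. This settles the case $\mathcal I\ge0.08$, so assume $\mathcal I<0.08$.

*Step 1: the planes tilt little on average.* Let $Z=OS$ be a polar decomposition of the matrix in Lemma 5.1. From
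$$\Gamma=\tfrac23ZZ^T+\mathbb E\,U^\perp U^{\perp T}$$
we obtain $S\preceq I_3$ and
$$\operatorname{tr}(I_3-S^2)=\tfrac32\,\mathbb E\|U^\perp\|^2\le3.6\,\mathcal I\le0.288.$$
Thus $S\succeq0.84\,I_3$ and $\operatorname{tr}(I_3-S)\le1.96\,\mathcal I$.

Let $P$ and $P^*$ be the planes of $U(R)$ and $OT(R)$, and let $\theta$ be their largest principal angle. Since $(I-P^*)O=Onn^T$ and $n^TT=0$,
$$\sin\theta=\|(I-P^*)U\|_2\le\|U^\perp\|+\|n^T(I_3-S)T\|.$$
For a unit vector $z$ we have $\mathbb E\|n^Tzz^TT\|=\int_0^1t\sqrt{1-t^2}\,dt=\frac13$. Diagonalizing $I_3-S$ gives
$$\mathbb E\sin\theta\le(3.3+1.96/3)\,\mathcal I\le3.96\,\mathcal I.\tag{7.2}$$

*Step 2: the constraint controls the linear part of the energy.* The series (4.1) is convex in $u$, and $\psi(1,v)-\psi(0,v)\ge a\ge b_1$. Therefore
$$\psi(u,v)\le\psi(1,v)-b_1(1-u)=a+b_1(u+v-1)+\chi(v).$$
For the true field $u=1$, so equality holds. In that case $\mathbb E(u+v)=4/3$ and $\mathbb E\chi(v)=\chi^*:=\int_0^1\chi(t^2)\,dt$.

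Put $\tau=\frac23-\lambda_3\ge0$. Then
$$\sum\lambda_k^2\le\tfrac23(\lambda_1+\lambda_2)+\lambda_3(2-\lambda_1-\lambda_2)\le\tfrac43-\tfrac23\tau.$$
For a fixed plane $P_0$, define $\Phi(P_0)=\mathbb E_Q\,\chi(v(P_0,Q))$, where $Q$ is an independent copy of $P$. We have shown that
$$\Psi-\Psi^*\le-\tfrac23b_1\tau+\mathbb E\,\Phi(P)-\chi^*.\tag{7.3}$$

*Step 3: the remaining part varies slowly.* If a unit vector $z$ is orthogonal to a plane $P_0$, then
$$v(P_0,Q)\le1-z^TQz,$$
because $\|Qz\|$ is at most the sine of the largest principal angle. We use this twice.

First, fix $Q$ and choose $z$ in the range of $O$ and orthogonal to $Q$. Exchanging the roles of the two planes gives $v(P^*,Q)\le\langle n,O^Tz\rangle^2$. Averaging over $R$ and then over $Q$ gives $\mathbb E\,\Phi(P^*)\le\chi^*$.

Second, fix $P_0$ and choose $z$ orthogonal to $P_0$ in the span of three leading eigenvectors of $\Gamma$. This gives
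$$\mathbb E_Q\,v(P_0,Q)\le1-\lambda_3=\tfrac13+\tau\qquad\text{for every plane }P_0.\tag{7.4}$$
Since $0\le\chi(v)\le\chi(1)v$, it follows that $0\le\Phi\le0.0283(\frac13+\tau)$.

The largest principal angle is a metric on planes, since it is the angular Hausdorff distance between their unit circles. Rotating the principal vectors joins $P^*$ to $P$ by a path of length $\theta$ in this metric. Integrating (7.1) along the path and using (7.4) gives $\Phi(P)-\Phi(P^*)\le0.0533(\frac13+\tau)\theta$. Hence
$$\mathbb E\,\Phi(P)-\chi^*\le(\tfrac13+\tau)\,\mathbb E\min(0.0533\,\theta,\ 0.0283).$$

Insert this into (7.3). The terms containing $\tau$ have a nonpositive sum, because $0.0283<\frac23b_1$. On $[0,\pi/2]$ the minimum is at most $0.056\sin\theta$. By (7.2),
$$\Psi-\Psi^*\le\tfrac13\cdot0.056\cdot3.96\,\mathcal I\le0.074\,\mathcal I.\qquad∎$$

**Theorem 7.2.** *The following hold for both the relaxed and the unrelaxed problem.*

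*(a) Without the constraint, $p_c(1)>0.122$.*

*(b) There is $\alpha_0>2/3$ such that $p_c(\alpha)<0.07$ for $2/3<\alpha<\alpha_0$.*

*(c) For every $\alpha\in(2/3,1]$, $p_c(\alpha)>0.007$.*

*Proof.* (a) Move each true frame into the plane $P_{12}$ by the smallest possible rotation. The resulting field has $\Psi=\psi(1,1)$, and Appendix B shows that $\mathcal I\le2-\pi/2$. Thus
$$\Lambda(1)\ge\frac{4/3-4/\pi}{2-\pi/2}>0.14.$$

(b) Let $U$ be a frame field with $\lambda_1\le\alpha$, and put $\tau=1-2/(3\alpha)$. By Lyapunov's theorem, choose a set of measure $\tau$ that carries a fraction $\tau$ of $\Gamma$. On this set, replace $U$ by a constant frame in two new coordinates. The new field has $\lambda_1\le2/3$, and its values of $\mathcal I$ and $\Psi$ differ from the old ones by $O(\tau)$. Lemmas 7.1 and 5.3 give
$$\Psi(U)-\Psi^*\le\min\big(0.074\,\mathcal I(U)+C\tau,\ C\,\mathcal I(U)^{3/2}\big).$$
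For small $\tau$, the right side is at most $0.075\,\mathcal I(U)$ for every value of $\mathcal I(U)$. Hence $p_c(\alpha)\le0.075/1.075<0.07$.

(c) Apply to each true frame the smallest rotation that takes $n$ to the nearest of $\pm e_1,\pm e_2,\pm e_3$. This field has $\Gamma=\frac23I_3$ and $\Psi-\Psi^*=\Delta$.

The rotation angle satisfies $\cos\theta=\max_k|n_k|$. A uniform unit vector of the slice moves on average by $\frac2\pi\sqrt{2-2\cos\theta}$. The mean of $\max_k|n_k|$ is half the mean width of the octahedron, namely $\frac{3\sqrt2}{2\pi}\arccos\frac13>0.831$. By the triangle and Jensen inequalities,
$$\mathcal I\le\frac4\pi\sqrt{2-2\cdot0.831}<0.741.$$
Hence $\Lambda(\alpha)\ge0.0056/0.741>0.0075$. ∎

## 8. Discussion

The spectral norm constraint controls only the second moments of the viewing directions. The uniform distribution and the octahedron have the same second moments, and the outliers prefer the octahedron. The constraint nevertheless removes most of the incentive to cluster. At $\alpha=2/3$ the largest possible saving per outlier is $\Delta\approx0.0056$, compared with $4/3-4/\pi\approx0.060$ without the constraint. For every $p\in[0.07,0.122]$, a sufficiently tight constraint turns an error of constant order into exact recovery.

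Theorems 4.3 and 6.2 concern global minimizers. By Lemma 6.1, the truth remains a strict local minimizer for every fixed $p>0$, so a well initialized local method may succeed below $p_c$. This is consistent with the accurate unconstrained estimates reported at $p=0.1$ in [6]. Our results show that, for large $K$, such estimates are not global minimizers of their cost function.

We have not determined the exact value of $p_c(\alpha)$. We have also not made $\alpha_0$ explicit, so Theorem 7.2(b) is not claimed for the particular choice $\alpha=0.67$. The convex LUD relaxation solved by ADMM in [1] has a different objective and is not treated here. Finally, the model has exact inliers and independent uniform outliers, whereas lines detected in images have neither property. For LS, the expected cost of a uniform outlier is $2$ in every configuration. The clustering of LS estimates observed in [1] must therefore come from a different mechanism.

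## Appendix A. Verification of the numerical constants

From (4.1),
$$w_1=\frac{\sqrt2}{16},\qquad (k+1)^2w_{k+1}=\Big(k^2-\frac1{16}\Big)w_k.$$
Thus $k^2w_k$ decreases, and by Stirling's formula its limit is $1/(4\pi)$. In particular,
$$0.07957<k^2w_k<0.0805\qquad\text{for }k\ge6.$$

We have $a=\sum_{k\ge1}w_km_k$ and $2b_1=\sum_{k\ge1}w_km_{k-1}$. To six decimals, the first five terms sum to $0.056974$ and $0.104610$. For the tails we use
$$\sum_{k\ge1}\frac{m_k}{k^2}=\frac{\pi^2}6-2\log^22,\qquad \sum_{k\ge1}\frac{m_{k-1}}{k^2}=4-4\log2,$$
which follow by integrating $\sum m_kt^k=(1-t)^{-1/2}$. The terms with $k\ge6$ in these two series sum to $0.028622$ and $0.030276$. Therefore
$$0.05925<a<0.05928,\qquad 0.05350<b_1<0.05353.$$
This gives the stated values of $b$, $\alpha_*$ and $\Delta$, as well as $\chi(1)=\psi(1,1)-a-b_1<0.0283$.

It remains to prove the derivative bound in (7.1). The beta integral gives $\sum_im_i/(i+j)=1/(jm_j)$, and hence
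$$\sum_{i\ge0}\frac{m_i}{(i+j)(i+j+1)}=\frac1{j(2j+1)m_j}.$$
Since $k(k+1)w_k$ decreases, we obtain $b_j\le\frac{j+1}{2j+1}w_j$. Consequently
$$2b_2\le0.02486,\quad 3b_3\le0.01554,\quad 4b_4\le0.01126,\quad jb_j\le0.04402/j\ \ (j\ge5),$$
so that $N^2:=\sum_{j\ge2}(jb_j)^2<0.001416$. With $v=\cos^2\vartheta$, the Cauchy–Schwarz inequality gives
$$\Big|\frac d{d\vartheta}\chi(\cos^2\vartheta)\Big|=2v\sqrt{v(1-v)}\sum_{j\ge2}jb_jv^{j-2}\le2Nv\sqrt{\frac v{1+v}}\le\sqrt2\,Nv\le0.0533\,v.$$

## Appendix B. The inlier cost of the collapsed configuration

Choose the common line $e$ and the normals of both slices in the upper hemisphere. By symmetry about $e_3$, we may take $e=(\cos\varphi,0,\sin\varphi)$, where $\sin\varphi$ is uniform on $[0,1]$. A normal orthogonal to $e$ has the form
$$\nu=\cos\omega\,(-\sin\varphi,0,\cos\varphi)+\sin\omega\,(0,1,0),\qquad |\omega|\le\pi/2.$$
The angle between two independent uniform directions has density proportional to its sine. Given $e$, the pair $(\omega,\omega')$ therefore has density $|\sin(\omega-\omega')|/(2\pi)$.

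The smallest rotation taking $\nu$ to $e_3$ sends $e$ to
$$e-\frac{\sin\varphi}{1+\nu_3}(\nu+e_3)=(\cos\zeta,-\sin\zeta,0),\qquad \tan\frac\zeta2=\tan\frac\varphi2\,\tan\frac\omega2.$$
The residual of the pair is at most $|\zeta-\zeta'|$. Since $\zeta$ is odd and increasing in $\omega$,
$$\mathcal I\le\frac1{2\pi}\,\mathbb E_\varphi\iint(\zeta-\zeta')\sin(\omega-\omega')\,d\omega\,d\omega'=\frac4\pi\int_0^{\pi/2}\mathbb E_\varphi[\zeta]\,\sin\omega\,d\omega.$$

We have $\partial_\varphi\zeta=\sin\omega/(1+\cos\varphi\cos\omega)$, and $\zeta=\omega$ at $\varphi=\pi/2$. Integration by parts gives
$$\mathbb E_\varphi[\zeta]=\omega-\tan\omega\,\log(1+\cos\omega).$$
Using
$$\int_0^{\pi/2}\frac{\log(1+\cos\omega)}{\cos\omega}\,d\omega=\frac{\pi^2}8,\qquad \int_0^{\pi/2}\cos\omega\,\log(1+\cos\omega)\,d\omega=\frac\pi2-1,$$
we conclude that
$$\mathcal I\le\frac4\pi\Big(1-\frac{\pi^2}8+\frac\pi2-1\Big)=2-\frac\pi2.$$
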